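\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\df}{\mathrm{def}}

\begin{document}

\title{Tight Approximation Bounds for Location-Restricted Stable Matching with Two-Student Locations and Master Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Location-Restricted Stable Matching (LRSM), the students assigned to a project must come from one location. Castro proved that minimizing the number of blocking pairs is NP-hard to approximate within $n^{1-\epsilon}$ for $n$ agents, even if every location consists of two students with a common list and all projects share a master list. Whether this bound is tight was left open. We show that the approximation threshold for these instances is linear in $n$, assuming FPT${}\neq{}$W[1]. Under that assumption no polynomial-time algorithm has ratio $n/r(n)$ for any computable, nondecreasing, unbounded function $r$, and we give one with ratio $2n/3+1$. On the same instances we achieve ratio $n/r$ in time $n^{O(r\log n)}$. Under the Exponential Time Hypothesis, the time needed for ratio $n^{1-\epsilon}$ is $2^{n^{\epsilon\pm o(1)}}$, and no ratio $n^{1-o(1)}$ is NP-hard. Finally, if a location may hold four students with different lists, then ratio $\delta n$ is NP-hard for some constant $\delta>0$, although feasible matchings remain easy to find.
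\end{abstract}

\begin{IEEEkeywords}
almost stable matching, master lists, approximation algorithms, parameterized complexity, multiplicative weights
\end{IEEEkeywords}

\section{Introduction}
Gale and Shapley \cite{gs} showed that students can always be assigned to colleges without creating a \textit{blocking pair}, a student and a college who would both gain by leaving the assignment for each other. Side constraints can destroy this guarantee, and one then looks for a matching with as few blocking pairs as possible. This objective is often NP-hard to approximate within $n^{1-\epsilon}$, for example when the matching must have maximum size \cite{bmm}, when applicants come in couples \cite{bmmc}, or when institutes have lower quotas \cite{him}. For lower quotas, Hamada, Iwama and Miyazaki \cite{him} also gave an algorithm with a linear ratio.

Castro \cite{castro} introduced a constraint that arises in project courses: each student belongs to a location, and a project may take students from only one location. The main theorem of \cite{castro}, its Theorem 2, is an $n^{1-\epsilon}$ lower bound, where $n$ is the number of agents. It holds even when each location has two students with the same list and all projects have the same list. This case is called \textit{L2 Min-BP Divisible ML-LRSM}. Castro asks whether the bound is tight, noting that the algorithm of \cite{him} depends on the Rural Hospitals Theorem, which has no known counterpart here. We know of no later improvement.

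We strengthen this lower bound and match it with an algorithm. For L2 Min-BP Divisible ML-LRSM we prove the following.
\begin{itemize}
\item Unless FPT${}={}$W[1], no polynomial-time algorithm has ratio $n/r(n)$, however slowly the computable, nondecreasing function $r$ tends to infinity (Theorem \ref{thm:hard}(a)).
\item Ratio $2n/3+1$ is achievable in polynomial time (Theorem \ref{thm:linear}). This answers Castro's question.
\item Ratio $n/r$ is achievable in time $n^{O(r\log n)}$ (Theorem \ref{thm:trade}). For $r=n^\epsilon$ this time is $2^{n^{\epsilon+o(1)}}$, and the exponent $\epsilon$ is optimal under the Exponential Time Hypothesis (ETH) (Theorem \ref{thm:hard}(b)).
\end{itemize}
Both algorithms allow any common capacity and different lists within a location. They require the projects' master list, and they require that each location fill exactly one project.

\begin{remark}
Theorem \ref{thm:hard} assumes more than P${}\neq{}$NP. Under ETH this cannot be avoided by a better reduction, since no ratio $n^{1-o(1)}$ is then NP-hard on these instances (Corollary \ref{cor}). Linear NP-hardness does hold once a location may contain four students with different lists (Theorem \ref{thm:four}). This improves Castro's bound for the general divisible problem assuming only P${}\neq{}$NP.
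\end{remark}

Our reductions use the penalty agents of \cite{castro}, and our variable gadget adapts the edge gadget of \cite{him}. Reductions from clique problems were used to show W[1]-hardness of exact blocking pair minimization in other models \cite{ms,chsy}. Menon and Larson \cite{ml} study the related problem of minimizing super-blocking pairs under ties, and obtain a linear ratio in a special case. Nearly tight trade-offs between time and ratio are known for problems such as Independent Set \cite{cln}. Our second algorithm combines three known ideas: the view of greedy matching as a comparator circuit \cite{mayr,cfl}, the Winnow algorithm \cite{winnow} with a floor on its weights \cite{aw}, and enumeration of the mistakes of an online learner \cite{bps}.

\section{Preliminaries}
\subsection{Basic Definitions}
An instance of LRSM has a set $S$ of students, each with a location, and a set $P$ of projects whose capacities sum to $|S|$. Every agent ranks all agents of the other side strictly, and $n=|S|+|P|$. A matching $M$ is \textit{feasible} if it gives each student $s$ one project $M(s)$ and fills each project to capacity with students of a single location. All matchings below are feasible.

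A pair $(s,p)$ \textit{blocks} $M$ if $s$ prefers $p$ to $M(s)$ and $p$ prefers $s$ to one of its students. We write $\bp(M)$ for the number of blocking pairs and $\opt$ for its minimum. A $\rho(n)$-approximation returns a matching with $\bp(M)\le\rho(n)\cdot\opt$. Our lower bounds hold even if this is required only for large $n$.

We use two standard facts. Deciding whether a graph has a clique of size $K$ is W[1]-complete with parameter $K$ \cite{dfw}. ETH implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ \cite{ipz}.

\subsection{Restrictions on LRSM Problems}
We keep the labels of \cite{castro}.
\begin{description}
\item[(A1)] All projects have the same capacity $c$.
\item[(A2)] The size of each location is a multiple of $c$.
\item[(B1)] Each location consists of two students, a \textit{local pair}.
\item[(B2)] Students of one location share a preference list.
\item[(B3)] The projects share a preference list, the \textit{master list}.
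\end{description}
\textit{Min-BP Divisible LRSM} is the problem of minimizing $\bp$ under A1 and A2. \textit{L2 Min-BP Divisible ML-LRSM} imposes all five restrictions with $c=2$. (For $c=1$, locations play no role and a stable matching can be found as in \cite{gs}.) The members of a local pair $x$ are written $x^+$ and $x^-$.

A \textit{team instance} satisfies A1 and B3 and has exactly $c$ students in each location. Its locations are called \textit{teams}, and its matchings are the bijections from teams to projects. Every instance of L2 Min-BP Divisible ML-LRSM is a team instance.

\subsection{A Starting Example}
A master list suggests letting the teams choose projects in turn. This can miss the optimum by a quadratic factor. Take local pairs $x_0,\dots,x_m$, projects $p_0,\dots,p_m$, and the master list
\[ x_0^+,\ x_0^-,\ x_1^+,\dots,x_m^+,\ x_1^-,\dots,x_m^- . \]
The list of $x_0$ begins $p_1,p_0$. For $i\ge1$, the list of $x_i$ is $p_i,\dots,p_1,p_{i+1},\dots,p_m,p_0$. Giving $p_i$ to $x_i$ for every $i$ creates two blocking pairs. If the pairs choose in turn, then $x_i$ takes $p_{i+1}$ for $i<m$ and $x_m$ takes $p_0$. Now $x_i^+$ blocks with each of $p_2,\dots,p_i$, which gives $\binom m2$ blocking pairs.

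\section{Hardness of Divisible LRSM Problems}
\subsection{Inapproximability with Two Students per Location}

\begin{theorem}\label{thm:hard}
The following hold for L2 Min-BP Divisible ML-LRSM.
\begin{enumerate}
\item[(a)] Let $r$ be a computable, nondecreasing, unbounded function on the positive integers, with positive integer values. There is no polynomial-time $n/r(n)$-approximation unless FPT${}={}$W[1].
\item[(b)] Let $0<\eta<\epsilon<1$. There is no $n^{1-\epsilon}$-approximation running in time $2^{O(n^\eta)}$ unless ETH fails.
\end{enumerate}
\end{theorem}

\textit{Proof} We reduce from an intermediate problem. A \textit{DNF system} $\Psi$ has Boolean variables $z_1,\dots,z_L$ and $J$ formulas, where $1\le J\le L$. Formula $j$ is a nonempty list of \textit{terms} $T_{j,1},\dots,T_{j,m_j}$, each a set of literals. Let $Q=\sum_j m_j$. Given a truth assignment and one chosen term in each formula, a \textit{conflict} is a pair $(j,\lambda)$ such that $\lambda$ is a false literal of the term chosen in formula $j$. The \textit{defect} $\df(\Psi)$ is the least number of conflicts over all assignments and choices of terms.

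We describe an instance by its \textit{core}. A core has $N_0$ projects of capacity 2 and $2N_0$ students in locations of even size. It also has a master list, and for each student a \textit{short list} ranking some of its projects. For an integer $B\ge N_0$, the \textit{completion} of the core adds local pairs $x_1,\dots,x_B$ and projects $Y=\{y_1,\dots,y_B\}$ of capacity 2, with the following preferences.
\begin{itemize}
\item A core student ranks its short list, then $Y$, then all other projects.
\item The members of $x_i$ rank $y_i$, then the rest of $Y$, then the core projects.
\item The master list of the core is followed by $x_1^+,\dots,x_B^+$ and then by $x_1^-,\dots,x_B^-$.
\end{itemize}
Unspecified comparisons follow one fixed order of the projects. A core student is \textit{misplaced} in a matching if its project is not on its short list.

Fix $\Psi$ and an integer $D\ge Q/L$. Our core has a project $v_{j,b}$ for each term $T_{j,b}$. Let $V$ be the set of these projects, and let $V_\lambda=\{v_{j,b}:\lambda\in T_{j,b}\}$. For each of the $2L$ literals $\lambda$ there are projects $h_{\lambda,1},\dots,h_{\lambda,D+1}$. They are all distinct, except that
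\[ h_{z_i,D+1}=h_{\bar z_i,D+1}\qquad(1\le i\le L). \]
The local pairs and their short lists are given in Figure \ref{fig:core}. On the master list the two members of each core pair are consecutive. The pairs $d_i$ come first, then the $e_{j,b}$ by increasing $b$, then the $g_{\lambda,a}$ by increasing $a$, and then the $f_j$.

\begin{figure}[h]
\centering
\rule{\columnwidth}{0.3mm}
\[
\begin{array}{lll}
d_i: & h_{z_i,1}\quad h_{\bar z_i,1} & (1\le i\le L)\\[2pt]
e_{j,b}: & v_{j,b}\quad v_{j,b+1} & (1\le b<m_j)\\[2pt]
g_{\lambda,a}: & h_{\lambda,a}\quad [V_\lambda]\quad h_{\lambda,a+1} & (1\le a\le D)\\[2pt]
f_j: & v_{j,1}\ \cdots\ v_{j,m_j} &
\end{array}
\]
\rule{\columnwidth}{0.3mm}
\caption{Short lists of the core pairs. Here $j$ ranges over formulas, $\lambda$ ranges over literals, and $[V_\lambda]$ lists $V_\lambda$ in a fixed order.}
\label{fig:core}
\end{figure}

The core has $N_0=(2D+1)L+Q\le4DL$ projects and equally many pairs. Let $I(\Psi,D)$ be its completion with $B=12DL-N_0$. This instance satisfies all five restrictions, and
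\begin{equation}\label{eq:size}
n=36DL,\qquad B-N_0\ge4DL .
\end{equation}

\subsubsection{Preparatory Lemmas}
The penalty agents in \cite{castro} charge for the existence of a forbidden assignment. We need the charge to grow with the number of such assignments.

\begin{lemma}\label{lem:penalty}
Let $M$ be a matching of the completion of any core, with $\beta$ misplaced students. Then at least $\beta(B-N_0)/2$ blocking pairs contain a project of $Y$.
\end{lemma}
\textit{Proof} The core students fill only $N_0$ projects, so at least $B-N_0$ projects of $Y$ hold an added pair. Call this set of projects $Y'$. Each of them prefers every core student, and every $x_i^+$, to the worse of its two students.

Suppose $\beta_1$ misplaced students are assigned to $Y$. The other $\beta-\beta_1$ prefer all of $Y$ to their projects, so each blocks with all of $Y'$. Moreover, exactly $\beta_1/2$ pairs $x_i$ are assigned outside $Y$, and for each of them $x_i^+$ blocks with all of $Y'$. Thus at least $\beta-\beta_1/2\ge\beta/2$ students block with all of $Y'$. \hfill\IEEEQED

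In a matching of $I(\Psi,D)$, call a core pair \textit{stray} if its members are misplaced, or if it is a pair $g_{\lambda,a}$ assigned to $V$.

\begin{lemma}\label{lem:stray}
A matching of $I(\Psi,D)$ with $\beta$ misplaced students has at most $\beta$ stray pairs.
\end{lemma}
\textit{Proof} There are $\beta/2$ misplaced pairs. The pairs $e_{j,b}$ and $f_j$ number $Q=|V|$, and their short lists lie in $V$. So the number of pairs $g_{\lambda,a}$ assigned to $V$ is at most the number of pairs $e_{j,b}$ and $f_j$ assigned outside $V$. That number is at most $\beta/2$. \hfill\IEEEQED

\subsubsection{Gap for Inapproximability}
\begin{lemma}\label{lem:yes}
If $\df(\Psi)=0$, then $I(\Psi,D)$ has a matching with at most $4L$ blocking pairs.
\end{lemma}
\textit{Proof} Fix an assignment and terms $T_{j,b_j}$ with no conflict. Assign each $x_i$ to $y_i$. For each variable $z_i$, let $\lambda$ be its false literal. Assign $d_i$ to $h_{\lambda,1}$, each $g_{\lambda,a}$ to $h_{\lambda,a+1}$, and each $g_{\bar\lambda,a}$ to $h_{\bar\lambda,a}$. For each formula $j$, assign $f_j$ to $v_{j,b_j}$. Assign $e_{j,b}$ to $v_{j,b}$ if $b<b_j$ and to $v_{j,b+1}$ otherwise. Every project receives one pair.

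The pairs $x_i$, the pairs $g_{\lambda,a}$ with $\lambda$ true, and the pairs $e_{j,b}$ with $b<b_j$ have their first choices. The following pairs prefer only projects held by pairs earlier on the master list, so their members do not block.
\begin{itemize}
\item For $\lambda$ false, $g_{\lambda,a}$ prefers $h_{\lambda,a}$ and the projects of $V_\lambda$. The former is held by $d_i$ or $g_{\lambda,a-1}$. The latter are held by pairs $e_{j,b}$, because no chosen term contains $\lambda$.
\item For $b>b_j$, the pair $e_{j,b}$ prefers only $v_{j,b}$, which is held by $e_{j,b-1}$.
\item The pair $f_j$ prefers only projects held by pairs $e_{j,b}$.
\end{itemize}
This leaves the pairs $d_i$ and, where they exist, the pairs $e_{j,b_j}$. Each prefers at most one project to its own. Hence there are at most $2L+2J\le4L$ blocking pairs. \hfill\IEEEQED

\begin{lemma}\label{lem:no}
Every matching of $I(\Psi,D)$ has at least $2D\cdot\df(\Psi)$ blocking pairs.
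\end{lemma}
\textit{Proof} Let $M$ have $\beta$ misplaced students. Call $z_i$ \textit{intact} if neither $d_i$ nor any of the pairs $g_{z_i,a}$, $g_{\bar z_i,a}$ is stray. Call formula $j$ intact if $f_j$ is not stray. By Lemma \ref{lem:stray}, at most $\beta$ variables and formulas in total are not intact.

If $z_i$ is intact, then $d_i$ holds $h_{\lambda,1}$ for a literal $\lambda$ of $z_i$, and we make $\lambda$ false. A pair $g_{\lambda,a}$ that is not stray holds $h_{\lambda,a}$ or $h_{\lambda,a+1}$. By induction on $a$, each $g_{\lambda,a}$ therefore holds $h_{\lambda,a+1}$. If formula $j$ is intact, we choose the term whose project $f_j$ holds. All other values and terms are chosen arbitrarily.

These choices have at least $\df(\Psi)$ conflicts. A variable takes part in at most $J\le L$ conflicts, and a formula takes part in at most $L$. So at least $\df(\Psi)-\beta L$ conflicts $(j,\lambda)$ have an intact formula and an intact variable. For each of these, the project of $f_j$ lies in $V_\lambda$. All $2D$ members of $g_{\lambda,1},\dots,g_{\lambda,D}$ prefer it to their own projects, and they precede $f_j$ on the master list. This gives $2D$ blocking pairs, and different conflicts give different blocking pairs. None of them involves $Y$. By Lemma \ref{lem:penalty} and \eqref{eq:size},
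\[ \bp(M)\ge 2D(\df(\Psi)-\beta L)+2DL\beta=2D\cdot\df(\Psi). \]
\hfill\IEEEQED

Suppose we know that $\df(\Psi)$ is either $0$ or at least $\Gamma>0$, and that
\begin{equation}\label{eq:gap}
\rho(n)<\frac{2D\Gamma}{4L}=\frac{\Gamma}{72L^2}\,n .
\end{equation}
By Lemmas \ref{lem:yes} and \ref{lem:no}, a $\rho(n)$-approximation on $I(\Psi,D)$ returns fewer than $2D\Gamma$ blocking pairs exactly when $\df(\Psi)=0$.

\textit{Part (a).} We use the Hadamard code to make $\Gamma/L^2$ depend only on a parameter. Let $G$ be a graph with at least one edge, and let $2\le K\le|V(G)|$. Let $\ell$ be the least power of two with $\ell\ge|V(G)|$. Identify the vertices with distinct vectors of $\mathbb F_2^{\log_2\ell}$. The \textit{codeword} of a vertex $u$ is the list of its inner products with all $\ell$ vectors of this space. Distinct codewords differ in exactly $\ell/2$ positions.

Create $K$ blocks of $\ell$ variables, and add unused variables so that $L=K^2\ell$. For $1\le i<i'\le K$, form a formula with one term for each ordered pair $(u,u')$ of adjacent vertices. The $2\ell$ literals of this term say that block $i$ is the codeword of $u$ and block $i'$ is the codeword of $u'$. The system $\Psi$ has $\ell$ copies of each such formula, so $J=\binom K2\ell\le L$.

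If $G$ has a clique of size $K$, writing its codewords in the blocks shows that $\df(\Psi)=0$. Suppose it has none, and fix any assignment. Let $u_i$ be a vertex whose codeword is nearest to block $i$. By the triangle inequality, the codeword of every other vertex differs from block $i$ in at least $\ell/4$ positions. For some $i<i'$, the vertices $u_i$ and $u_{i'}$ are equal or nonadjacent. Every term $(u,u')$ of the formula for $i,i'$ then has $u\ne u_i$ or $u'\ne u_{i'}$, so it has at least $\ell/4$ false literals. Counting the $\ell$ copies gives $\df(\Psi)\ge\ell^2/4$.

With $\Gamma=\ell^2/4$, condition \eqref{eq:gap} becomes
\begin{equation}\label{eq:clique}
\rho(n)<\frac{n}{288K^4}.
\end{equation}
Compute an integer $n_K$ with $r(n_K)>288K^4$, and take $D=\max(Q,n_K)$. Then $n\ge n_K$, so $\rho(n)=n/r(n)$ satisfies \eqref{eq:clique}. A polynomial-time algorithm with this ratio decides the clique problem in time polynomial in $|V(G)|$ and $n_K$, plus the time to compute $n_K$. Since $n_K$ depends only on $K$, this implies FPT${}={}$W[1].

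\textit{Part (b).} We use the PCP theorem of nearly linear size \cite{dinur,bss}. It gives a rational constant $\alpha>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $J\le m(\log m)^{O(1)}$ clauses. Satisfiable formulas have satisfiable images. If the input is unsatisfiable, every assignment falsifies at least $\alpha J$ clauses of the image.

Regard each clause of the image as a formula whose terms are its single literals, and pad the variables to $L=3J$. Then $Q\le L$, and the defect is $0$ or at least $\Gamma=\alpha J$. Condition \eqref{eq:gap} becomes $\rho(n)<\alpha n/(648J)$.

By decreasing $\epsilon$ slightly, we may assume that it is rational. Take the least $D\ge1$ for which $n^\epsilon>648J/\alpha$. Then $n=O(J^{1/\epsilon})$, and $\rho(n)=n^{1-\epsilon}$ satisfies the condition. An algorithm as in (b) would decide 3-SAT in time $2^{O(J^{\eta/\epsilon})}+m^{O(1)}=2^{o(m)}$, contrary to ETH. This proves Theorem \ref{thm:hard}. \hfill\IEEEQED

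\begin{remark}
For fixed $\epsilon>0$, a polynomially large $D$ gives $n^\epsilon>288K^4$. Since the clique problem is NP-hard, the gap \eqref{eq:clique} also implies Theorem 2 of \cite{castro}.
\end{remark}

\subsection{Inapproximability with up to Four Students per Location}

\begin{theorem}\label{thm:four}
For some constant $\delta>0$, approximating Min-BP Divisible LRSM within $\delta n$ is NP-hard, even if $c=2$, B3 holds, and every location has two or four students.
\end{theorem}
\textit{Proof} Consider formulas with $m$ clauses of three literals each, in which every variable occurs five times. For some constant $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\alpha m$ clauses \cite{feige}.

Replace the occurrences of each variable by five new variables, and join these by a cycle of five implications. The new formula has $3m$ variables and $4m$ clauses. Each variable occurs three times, and each literal occurs at most twice. Satisfiability is preserved. If the five copies of a variable disagree, one of their implications is false, and only five old clauses are affected. So in the ``no'' case every assignment falsifies at least $\alpha m/5$ clauses of the new formula.

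The core has projects $p_{\lambda,1},p_{\lambda,2}$ for each literal $\lambda$, so $N_0=12m$. Associate the occurrences of $\lambda$ with distinct projects among these two. The students are listed below in master list order, with the students of each location consecutive.
\begin{enumerate}
\item Each variable $z$ has a location of four students $s_{z,a,b}$, where $a,b\in\{1,2\}$. The short list of $s_{z,a,b}$ is $p_{z,a},\,p_{\bar z,b}$.
\item Each clause has a local pair whose short list consists of the projects of its occurrences.
\item There are $2m$ further local pairs whose short lists contain all core projects.
\end{enumerate}
There are $12m+8m+4m=2N_0$ students. Take the completion with $B=24m$, so that $n=108m$.

Suppose the formula has a satisfying assignment. Place the four students of each variable, according to their short lists, on the two projects of its false literal. Place each clause pair on the project of a true occurrence. Let the further pairs take their favorite remaining core projects in master list order, and assign $x_i$ to $y_i$. A variable student is in at most one blocking pair, a clause student is in at most two, and no other student is in any. Hence $\opt\le28m$.

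Now take any matching in the ``no'' case, with $\beta$ misplaced students. Suppose no student of the variable $z$ is misplaced. Its four students fill two projects. These cannot be $p_{z,a}$ and $p_{\bar z,b}$, since $s_{z,3-a,3-b}$ lists neither. So they are the two projects of one literal, which we make false. Set all other variables arbitrarily.

If neither the pair of a clause nor any student of its variables is misplaced, then that pair holds the project of a true literal. Thus at most $3\beta$ clauses are false, and $\beta\ge\alpha m/15$. Lemma \ref{lem:penalty} gives at least $6m\beta\ge2\alpha m^2/5$ blocking pairs. The ratio between the two cases is at least $\alpha m/70=\alpha n/7560$, so any positive $\delta<\alpha/7560$ works. \hfill\IEEEQED

\section{Approximability of Team Instances}
\subsection{Finding a Linear Approximation}

\begin{theorem}\label{thm:linear}
On team instances, the minimum number of blocking pairs can be approximated in polynomial time within $2|S|+1$, and within $2|P|+1$ if B2 holds. In particular, L2 Min-BP Divisible ML-LRSM has a polynomial-time $(2n/3+1)$-approximation.
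\end{theorem}

\textit{Proof} Let $N=|P|$. The \textit{tail} of a team is its lowest member on the master list. Number the teams $1,\dots,N$ in the order of their tails, best first, and write $M(t)$ for the project of team $t$. Let $\tau(s)$ be the number of tails strictly above the student $s$. A member of team $t$ has $\tau(s)\le t-1$, with equality for the tail. Define
\begin{align*}
R_t(M)&=\{M(t+1),\dots,M(N)\},\\
F_s(M)&=R_{\tau(s)}(M),\\
U_s(M)&=\{p\in P: s\text{ prefers }p\text{ to }M(s)\}.
\end{align*}
For $s$ outside team $t$, the project $M(t)$ prefers $s$ to one of its students exactly when $t>\tau(s)$. So $s$ blocks with precisely the projects of $U_s(M)\cap F_s(M)$, and
\begin{equation}\label{eq:bp}
\bp(M)=\sum_{s\in S}|U_s(M)\cap F_s(M)| .
\end{equation}

Both sets in each summand depend on $M$. If either is replaced by a fixed set $W_s$, the sum becomes \textit{additive}, meaning that it has the form $\sum_t w(t,M(t))$. Indeed, $|U_s(M)\cap W_s|$ depends only on $M(s)$, while
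\begin{equation}\label{eq:add}
\sum_s|W_s\cap F_s(M)|=\sum_t|\{s:\tau(s)<t,\ M(t)\in W_s\}| .
\end{equation}
An additive function is minimized in polynomial time by a minimum-weight perfect matching.

Say that team $t$ \textit{deviates} in $M$ if $M(t)$ is not its tail's favorite project in $R_{t-1}(M)$. Let $\kappa(M)$ be the number of deviating teams. Let $M_0$ be the unique matching with $\kappa(M_0)=0$, obtained by letting the tails choose in turn. The starting example shows that $M_0$ can be a poor solution. However, its sets $R_t(M_0)$ are close to those of every good solution.

\begin{lemma}\label{lem:kappa}
For every matching $M$ we have $\kappa(M)\le\bp(M)$. Under B2 we have $c\,\kappa(M)\le\bp(M)$.
\end{lemma}
\textit{Proof} If team $t$ deviates, its tail prefers some $q\in R_{t-1}(M)$ to $M(t)$. Every member $s$ of the team has $q\in F_s(M)$. So the tail blocks with $q$, and under B2 all $c$ members do. \hfill\IEEEQED

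The next lemma is a form of the fact that comparator circuits do not increase Hamming distance (see \cite{mayr,cfl}).

\begin{lemma}\label{lem:close}
For every matching $M$ and every $t$,
\[ |R_t(M)\setminus R_t(M_0)|=|R_t(M_0)\setminus R_t(M)|\le\kappa(M). \]
\end{lemma}
\textit{Proof} Both differences have size $N-t-|R_t(M)\cap R_t(M_0)|$, which is $0$ for $t=0$. Passing from $t-1$ to $t$ removes at most two projects from the intersection, so this quantity grows by at most one.

Suppose team $t$ does not deviate. Then $M(t)$ and $M_0(t)$ are the best elements of $R_{t-1}(M)$ and $R_{t-1}(M_0)$ in the same order. Either they are equal, or the better of them lies in only one of the two sets. In both cases the intersection loses at most one project, and the quantity does not grow. \hfill\IEEEQED

\begin{algorithm}
\caption{Linear Approximation for Team Instances}
\label{alg:linear}
\begin{algorithmic}[1]
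\STATE Compute $M_0$, and put $F_s^0=F_s(M_0)$ for each student $s$.
\STATE Return a matching minimizing the additive function
\[ C(M)=\sum_s\bigl(|U_s(M)\cap F_s^0|+|F_s(M)\setminus F_s^0|\bigr). \]
\end{algorithmic}
\end{algorithm}

The second part of $C$ is \eqref{eq:add} with $W_s=P\setminus F_s^0$, so Algorithm \ref{alg:linear} runs in polynomial time. By \eqref{eq:bp}, $\bp(M)\le C(M)$ for every $M$. In the other direction,
\[ |U_s(M)\cap F_s^0|\le|U_s(M)\cap F_s(M)|+|F_s^0\setminus F_s(M)|, \]
so Lemma \ref{lem:close} gives $C(M)\le\bp(M)+2|S|\kappa(M)$. If $M$ is the output and $M^*$ is optimal, then
\[ \bp(M)\le C(M)\le C(M^*)\le\opt+2|S|\kappa(M^*). \]
Lemma \ref{lem:kappa} and $|S|=c|P|$ give the two ratios. For $c=2$ we have $|P|=n/3$. This proves Theorem \ref{thm:linear}. \hfill\IEEEQED

\subsection{Finding Sublinear Approximations}

\begin{theorem}\label{thm:trade}
Given a team instance and an integer $r$ with $1\le r\le n$, a matching with at most $(n/r)\cdot\opt$ blocking pairs can be found deterministically in time $n^{O(r\log n)}$.
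\end{theorem}

\textit{Proof} Fix an optimal matching $M^*$, and let $k=\bp(M^*)$. Write $R_t^*$, $F_s^*$ and $U_s^*$ for its sets. A matching is determined by its deviating teams and their projects. So we can list all matchings with $\kappa\le9r$ in time $n^{O(r)}$. Since $\kappa(M^*)\le\min(k,N)$, this list contains $M^*$ if $k<9r$ or $r>N$. From now on assume
\[ r\le N\qquad\text{and}\qquad\Delta:=k/(9r)\ge1 . \]

We look for a prefix $W_s$ of each student's list that contains $U_s^*$ and has few further projects of $F_s^*$. Given such prefixes, \eqref{eq:add} turns the problem into a weighted matching problem. We will show that all of them can be recovered from $O(r\log n)$ short hints.

Let $\gamma=2^{-\lceil\log_2N\rceil}$, so that $1/(2N)<\gamma\le1/N$. We maintain weights $\mu:P\to[\gamma,1]$, initially all equal to $1$, as an estimate of which projects remain. Write $\mu(W)=\sum_{p\in W}\mu(p)$. There are three operations.
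\begin{itemize}
\item \textsc{Raise}$(W)$ replaces $\mu(p)$ by $\min(2\mu(p),1)$ for $p\in W$.
\item \textsc{Lower}$(W)$ replaces $\mu(p)$ by $\max(\mu(p)/2,\gamma)$ for $p\in W$.
\item \textsc{Advance}$(t)$ sets a register $\nu$ to $\gamma$ and scans the whole list of the tail of team $t$, best project first. At each project $p$ with $\mu(p)>\nu$, it exchanges the values $\mu(p)$ and $\nu$. The register is then discarded.
\end{itemize}
All weights stay powers of two in $[\gamma,1]$, so each operation takes polynomial time.

For $a>0$ and $b\in\{0,1\}$, let $\phi(a,b)=a-b-b\ln a$. This is nonnegative, and it is increasing in $a$ for $a\ge1$. For $R\subseteq P$, define the potential
\[ \Phi(\mu,R)=\sum_{p\in R}\phi(\mu(p),1)+\sum_{p\notin R}\phi(\mu(p),0)\ \ge0 . \]

\begin{lemma}\label{lem:advance}
Suppose \textsc{Advance}$(t)$ turns $\mu$ into $\mu'$. Then $\Phi(\mu',R_t^*)-\Phi(\mu,R_{t-1}^*)$ is at most $\gamma$ if team $t$ does not deviate in $M^*$, and at most $\gamma+\ln(1/\gamma)$ if it does.
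\end{lemma}
\textit{Proof} Give each project a bit, equal to $1$ exactly on $R_{t-1}^*$. Give the register the bit $0$, and add its term $\phi(\gamma,0)=\gamma$ to the potential. When the scan visits $p$, it leaves the smaller of the two weights at $p$ and the larger in the register. For the analysis, do the same with the two bits.

This step preserves the sum of the two weights and the sum of the two bits. It cannot decrease the sum of the two terms $b\ln a$: if the bits are equal that sum is unchanged, and otherwise the bit $1$ ends up with the larger weight. Hence the potential does not increase during the scan. Discarding the register's nonnegative term does not increase it either.

Let $q$ be the tail's favorite project in $R_{t-1}^*$. The register picks up the bit of $q$, and no other project's bit changes. Therefore
\[ \Phi(\mu',R_{t-1}^*\setminus\{q\})\le\Phi(\mu,R_{t-1}^*)+\gamma . \]
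If team $t$ does not deviate, then $R_{t-1}^*\setminus\{q\}=R_t^*$. Otherwise $R_t^*$ is obtained from this set by adding $q$ and removing $M^*(t)$. That changes the potential by $\ln\mu'(M^*(t))-\ln\mu'(q)\le\ln(1/\gamma)$. \hfill\IEEEQED

Relative to a set $R\subseteq P$, call $W\subseteq P$ \textit{underweight} if $\mu(W)\le5\Delta$ and $|W\cap R|>9\Delta$. Call it \textit{overweight} if $\mu(W)>5\Delta$ and $|W\cap R|\le\Delta$. A \textit{correction} applies \textsc{Raise} to an underweight set or \textsc{Lower} to an overweight set.

\begin{lemma}\label{lem:correct}
A correction decreases $\Phi(\mu,R)$ by at least $\Delta$.
\end{lemma}
\textit{Proof} Doubling the weights of an underweight set $W$ changes the potential by
\[ \mu(W)-|W\cap R|\ln2\le(5-9\ln2)\Delta\le-\Delta . \]
Capping the weights at $1$ afterwards does not increase it.

Now let $W$ be overweight. \textsc{Lower} decreases each weight in $W$ by at least $(\mu(p)-\gamma)/2$, and by a factor of at most $2$. As $N\gamma\le1\le\Delta$, the potential changes by at most
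\[ -\frac{\mu(W)-N\gamma}{2}+|W\cap R|\ln2\le(-2+\ln2)\Delta\le-\Delta . \]
\hfill\IEEEQED

Call a student \textit{heavy} if it is in more than $\Delta$ blocking pairs of $M^*$. There are at most $k/\Delta=9r$ heavy students. Consider the following process, which knows $M^*$. For $t=1,\dots,N$, it handles the students $s$ with $\tau(s)=t-1$ in master list order and then calls \textsc{Advance}$(t)$. A student $s$ is handled as follows.
\begin{itemize}
\item If $s$ is heavy, put $W_s=U_s^*$.
\item Otherwise, while some prefix of the list of $s$ is underweight or overweight relative to $R_{t-1}^*=F_s^*$, correct such a prefix. Then let $W_s$ be the longest prefix with $\mu(W_s)\le5\Delta$.
\end{itemize}

\begin{lemma}\label{lem:process}
The process makes at most $1+9r\ln(2N)$ corrections. Its output satisfies $U_s^*\subseteq W_s$ for every $s$, and
\[ \sum_s|W_s\cap F_s^*|\le k+9\Delta|S| . \]
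\end{lemma}
\textit{Proof} Measure the potential against $R_{t-1}^*$ before \textsc{Advance}$(t)$ and against $R_t^*$ after it. It starts at $0$, since $R_0^*=P$ and all weights are $1$. By Lemmas \ref{lem:kappa} and \ref{lem:advance}, the calls to \textsc{Advance} increase it by at most
\[ N\gamma+k\ln(1/\gamma)\le1+k\ln(2N) \]
in total. The potential is never negative. By Lemma \ref{lem:correct}, there are at most $(1+k\ln(2N))/\Delta\le1+9r\ln(2N)$ corrections. In particular, the process ends.

Suppose $s$ is not heavy, and consider the moment when $W_s$ is chosen. The prefix $U_s^*$ has $|U_s^*\cap F_s^*|\le\Delta$ and is not overweight. So $\mu(U_s^*)\le5\Delta$, and hence $U_s^*\subseteq W_s$. The prefix $W_s$ is not underweight, so $|W_s\cap F_s^*|\le9\Delta$. The heavy students have $W_s=U_s^*$, and by \eqref{eq:bp} they contribute at most $k$ to the sum. \hfill\IEEEQED

The \textit{transcript} of the process records the value $k\le n^2$, the heavy students with the lengths of their prefixes, and the sequence of corrections. A correction is recorded as a student, a prefix length, and one bit for \textsc{Raise} or \textsc{Lower}. The operation \textsc{Advance} does not depend on $M^*$. So the process can be replayed from its transcript in polynomial time, without knowing $M^*$.

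\begin{algorithm}
\caption{$(n/r)$-Approximation for Team Instances}
\label{alg:trade}
\begin{algorithmic}[1]
\STATE List all matchings with at most $9r$ deviating teams.
\FOR{each candidate transcript with at most $9r$ heavy students and at most $1+9r\ln(2N)$ corrections}
\STATE Replay it to obtain the prefixes $W_s$, skipping it if it is malformed.
\STATE Among matchings $M$ with $U_s(M)\subseteq W_s$ for all $s$, if there are any, find one minimizing $\sum_s|W_s\cap F_s(M)|$. Add it to the list.
\ENDFOR
\STATE Return a listed matching with the fewest blocking pairs.
\end{algorithmic}
\end{algorithm}

The condition $U_s(M)\subseteq W_s$ only forbids certain projects to the team of $s$. By \eqref{eq:add}, Step 4 of Algorithm \ref{alg:trade} is thus a minimum-weight perfect matching problem. There are $n^{O(r\log n)}$ candidate transcripts, which gives the running time.

For the true transcript, Lemma \ref{lem:process} shows that $M^*$ meets the condition in Step 4. The matching $M$ found there satisfies
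\begin{align*}
\bp(M)&\le\sum_s|W_s\cap F_s(M)|\le\sum_s|W_s\cap F_s^*|\\
&\le k+9\Delta|S|=\frac{r+|S|}{r}\,k\le\frac nr\,k ,
\end{align*}
where the first step uses \eqref{eq:bp} and the last uses $r\le N$. This proves Theorem \ref{thm:trade}. \hfill\IEEEQED

\begin{corollary}\label{cor}
For each fixed $0<\epsilon<1$, L2 Min-BP Divisible ML-LRSM has an $n^{1-\epsilon}$-approximation running in time $2^{O(n^\epsilon\log^2n)}$. Under ETH, it has none running in time $2^{O(n^\eta)}$ with $\eta<\epsilon$, and no ratio $n^{1-o(1)}$ is NP-hard under polynomial-time reductions.
\end{corollary}
\textit{Proof} The first claim is Theorem \ref{thm:trade} with $r=\lceil n^\epsilon\rceil$, and the second is Theorem \ref{thm:hard}(b). For the third, suppose a reduction from 3-SAT with $m$ clauses runs in time $O(m^d)$ for an integer $d\ge1$. Take $\epsilon=1/(2d)$. For large $n$, the ratio $n^{1-\epsilon}$ is better than the given ratio $n^{1-o(1)}$, and instances of bounded size can be solved exactly. The first claim would then decide 3-SAT in time $2^{O(\sqrt m\log^2m)}$. \hfill\IEEEQED

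\section{Concluding Remarks}
For L2 Min-BP Divisible ML-LRSM, a linear ratio is achievable in polynomial time, and Theorem \ref{thm:hard} shows that its order of growth is optimal unless FPT${}={}$W[1]. The leading constant remains open. Theorem \ref{thm:trade} reaches ratio $\delta n$ for every fixed $\delta>0$ in time $n^{O(\log n)}$, and we do not know whether polynomial time suffices. If it does, then by \eqref{eq:clique} the running time still cannot have the form $f(1/\delta)\,n^{O(1)}$ with $f$ computable, unless FPT${}={}$W[1].

Our algorithms rely on the master list and on the teams being fixed in advance. Theorem \ref{thm:four} shows that the second condition matters: extending Theorem \ref{thm:trade} to capacity 2 and locations of up to four students would put NP in quasi-polynomial time. Whether Min-BP Divisible LRSM has a polynomial-time $O(n)$-approximation without these two conditions is open.

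\begin{thebibliography}{99}
\bibitem{gs} D. Gale and L. S. Shapley, ``College admissions and the stability of marriage,'' \emph{Amer. Math. Monthly}, vol. 69, no. 1, pp. 9--15, 1962.
\bibitem{bmm} P. Bir\'o, D. F. Manlove, and S. Mittal, ``Size versus stability in the marriage problem,'' \emph{Theoret. Comput. Sci.}, vol. 411, pp. 1828--1841, 2010.
\bibitem{bmmc} P. Bir\'o, D. F. Manlove, and I. McBride, ``The Hospitals/Residents problem with couples: Complexity and integer programming models,'' arXiv:1308.4534, 2013.
\bibitem{him} K. Hamada, K. Iwama, and S. Miyazaki, ``The Hospitals/Residents problem with lower quotas,'' \emph{Algorithmica}, vol. 74, no. 1, pp. 440--465, 2016.
\bibitem{castro} G. Castro, ``Location-restricted stable matching,'' arXiv:2505.03680, 2025.
\bibitem{ms} M. Mnich and I. Schlotter, ``Stable marriage with covering constraints: A complete computational trichotomy,'' arXiv:1602.08230, 2016.
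\bibitem{chsy} J. Chen, D. Hermelin, M. Sorge, and H. Yedidsion, ``How hard is it to satisfy (almost) all roommates?'' arXiv:1707.04316, 2017.
\bibitem{ml} V. Menon and K. Larson, ``Robust and approximately stable marriages under partial information,'' arXiv:1804.09156, 2018.
\bibitem{cln} P. Chalermsook, B. Laekhanukit, and D. Nanongkai, ``Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses,'' arXiv:1308.2617, 2013.
\bibitem{mayr} E. W. Mayr and A. Subramanian, ``The complexity of circuit value and network stability,'' \emph{J. Comput. Syst. Sci.}, vol. 44, no. 2, 1992.
\bibitem{cfl} S. A. Cook, Y. Filmus, and D. T. M. L\^e, ``The complexity of the comparator circuit value problem,'' \emph{ACM Trans. Comput. Theory}, vol. 6, no. 4, 2014.
\bibitem{winnow} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol. 2, 1988.
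\bibitem{aw} P. Auer and M. K. Warmuth, ``Tracking the best disjunction,'' \emph{Machine Learning}, vol. 32, 1998.
\bibitem{bps} S. Ben-David, D. P\'al, and S. Shalev-Shwartz, ``Agnostic online learning,'' in \emph{Proc. COLT}, 2009.
\bibitem{dfw} R. G. Downey and M. R. Fellows, ``Fixed-parameter tractability and completeness II: On completeness for W[1],'' \emph{Theoret. Comput. Sci.}, vol. 141, 1995.
\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, no. 4, 2001.
\bibitem{dinur} I. Dinur, ``The PCP theorem by gap amplification,'' \emph{J. ACM}, vol. 54, no. 3, 2007.
\bibitem{bss} E. Ben-Sasson and M. Sudan, ``Short PCPs with polylog query complexity,'' \emph{SIAM J. Comput.}, vol. 38, no. 2, 2008.
\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, no. 4, 1998.
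\end{thebibliography}

\end{document}
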